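\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Portfolio Blow-Up and Nonexistence of Optimal Retirement
Strategies under Shortfall Risk Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds a limit of the duality theorem of Bo, Huang and Zhang (2026) for consumption and retirement with a penalty on the largest benchmark shortfall. That theorem requires the benchmark to have a residual volatility $\varepsilon>0$ relative to the tangency portfolio. We show that this requirement cannot be removed, and we determine the worst-case growth of the optimal portfolio as $\varepsilon\downarrow0$. We assume positive correlation, a shortfall cost that rises at retirement, and upper bounds on the wage. Before retirement, the optimal portfolio is $O(1/\varepsilon)$ on compact sets of states. This order is attained in two families of parameters, in which leisure depends only weakly on the benchmark. There, for one benchmark level and an interval of initial wealth, every strategy with a small welfare loss $\zeta$ takes positions of order at least $(\varepsilon^2+\zeta)^{-1/2}$ with probability at least $1/2$. At $\varepsilon=0$, which includes the one-stock market, smooth fit fails and no optimal strategy exists on this interval. For a constant wage and $\varepsilon=0$, the threshold is sharp: optimal strategies exist for all permitted wages, leisure values and shortfall costs if and only if the benchmark volatility is at most an explicit fraction of the Sharpe ratio.
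\end{abstract}

\section{Introduction}

An investor who may retire at any time chooses both a portfolio and an irreversible stopping time. Convex duality separates the two choices. The retirement time solves a pure stopping problem for marginal utility, and the derivative of the dual value function gives the wealth that finances it. The second step requires the derivative to exist. A kink in the dual value function leaves an interval of wealth levels that no value of the derivative reaches.

\citet{BHZ} carry out this program for an investor who pays for her largest shortfall relative to a benchmark, at a unit cost $\alpha$ while working and $\beta$ once retired. Their dual problem is a two-dimensional stopping problem with reflection. They state a duality theorem with an optimal strategy, together with smooth fit and strict concavity in wealth. To make the dual operator elliptic, they exclude benchmarks that are perfectly correlated with the tangency portfolio. This excludes every one-stock market, as well as the natural target of beating the tangency portfolio by a fixed margin. One might expect the restriction to be technical, because it is not needed when retirement is absent \citep{BHY}.

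In this paper, we show that the restriction is essential and measure what happens near it. Write $\nu>0$ for the benchmark's volatility along the tangency portfolio, $\varepsilon$ for its residual volatility, and $\lambda$ for the maximal Sharpe ratio. If $\varrho$ is the correlation, then $\varepsilon$ has the order of $(1-\varrho^2)^{1/2}$. All results hold under Assumption $(\boldsymbol A)$ of Section~\ref{sec:model}. It includes $\alpha<\beta$ and a bound on the fixed wage that \citet{BHZ} do not impose. We obtain three results.

First, for $\varepsilon>0$ the optimal pre-retirement portfolio is bounded by $C/\varepsilon$ on compact sets of states (Theorem~\ref{th:upper}).

Second, this order cannot be improved when the dual retirement boundary has a \emph{fold}, in the sense of Section~\ref{sec:lower}. There are then a benchmark level and an interval of initial wealth with the following property. Every strategy with a small loss $\zeta$ takes a gamble of fixed size within a time of order $\varepsilon^2+\zeta$, with probability at least $1/2$ (Theorem~\ref{th:lower}). Optimal positions therefore reach the order $(1-\varrho^2)^{-1/2}$, although the Sharpe ratio is fixed and the investor is risk averse. At $\varepsilon=0$ the gamble would have to be instantaneous. On that interval no optimal strategy exists and the value function is affine (Corollary~\ref{co:main}).

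Third, folds occur for parameters that satisfy the other assumptions of \citet{BHZ}, provided that leisure depends weakly on the benchmark. Let $\kappa\in(0,1)$ be the exponent in their post-retirement value function. If $\nu>\kappa\lambda$, any gap $\alpha<\beta$ produces a fold (Theorem~\ref{th:gap}). For a constant wage and $\varepsilon=0$, this is exactly the condition on the market under which existence can fail (Corollary~\ref{co:sharp}). An indexed wage can produce a fold below this threshold, if the benchmark grows fast enough, leisure is valuable enough and $\beta-\alpha$ is small (Theorem~\ref{th:wage}).

The shortfall criterion comes from the relaxed tracking formulation of \citet{BLY}. \citet{BHY} add consumption and give a portfolio formula for a geometric Brownian benchmark. Their portfolio is locally bounded uniformly in the correlation, so the blow-up found here is caused by the retirement option. The model, the reflected dual process and the threshold form of the stopping set are due to \citet{BHZ}. Existence for $\varepsilon>0$ is their Theorem~4.1. We give a separate proof under our assumptions, because we need estimates that are explicit in $\varepsilon$.

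Voluntary retirement has been solved in many other models, including those of \citet{CS}, \citet{FP}, \citet{DL}, \citet{YK} and \citet{JK}. Stopping is also known to obstruct existence. \citet{KW} give an example of utility maximization with discretionary stopping that has no optimal strategy. \citet{HH} show that the owner of an indivisible asset may benefit from fair gambles; see also \citet{FRT}. These papers are the closest precedents for our nonexistence result. We add its occurrence in a time-homogeneous retirement model with power utility, a sharp market threshold for it, and matching bounds on the portfolio in the nearby problems that do have solutions.

Our methods draw on several known ideas. The upper bound combines semiconvexity with a supersolution inequality, as in \citet{Kr}. The wealth process is constructed in the spirit of \citet{EJ}. The link between smooth fit and immediate entry into the stopping set is developed by \citet{DP}. At $\varepsilon=0$ the dual problem is a parabolic obstacle problem, and the time derivative of such a problem can jump \citep{BDM}. Nucleation in the supercooled Stefan problem is a related effect \citep{CKM}. Our task is to show that such a singular point arises from the affine data of this model, and to turn it into a bound for every nearly optimal strategy.

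Section~\ref{sec:model} states the model, and Section~\ref{sec:dual} collects the dual tools. Section~\ref{sec:main} gives the upper and lower bounds. Section~\ref{sec:ex} presents the two families of examples, and Section~\ref{sec:conc} concludes. The E-Companion contains the proofs.

\section{Problem Formulation}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The interest rate is zero. There are $d$ risky assets with return vector $\mu\neq0$ and invertible volatility matrix $\sigma$. Put
\[
\lambda:=|\sigma^{-1}\mu|,\qquad \xi:=\lambda^2/2,\qquad e_1:=\sigma^{-1}\mu/\lambda,\qquad B:=e_1^\top W.
\]
If $d\ge2$, fix a unit vector $e_2\perp e_1$ and put $B':=e_2^\top W$. The benchmark satisfies
\begin{equation}\label{eq:Z}
dZ_t=\mu_ZZ_t\,dt+Z_t(\nu\,dB_t+\varepsilon\,dB'_t),\qquad Z_0=z>0,
\end{equation}
where $\nu>0$ and $\varepsilon\in[0,1]$. If $d=1$, then $\varepsilon=0$. The vector $\nu e_1+\varepsilon e_2$ is called $\sigma_Z\gamma$ in \citet{BHZ}, and their ellipticity assumption is $\varepsilon>0$.

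The wage is $w(Z_t)$, where $w(z):=rz+r_c$, and work costs $\ell Z_t+\ell_c$ in forgone leisure. A strategy consists of a stopping time $\tau\in[0,\infty]$, a portfolio $\theta$ and a consumption rate $c\ge0$. The last two are progressively measurable and satisfy $\Ex\int_0^t(c_s+|\theta_s|^2)ds<\infty$ for all $t$. For an initial surplus $x\ge0$ over the benchmark, the state process is
\begin{equation}\label{eq:X}
X_t=x+\int_0^t\theta_s^\top(\mu\,ds+\sigma\,dW_s)+\int_0^t\big(w(Z_s)\one_{\{s<\tau\}}-c_s\big)ds-(Z_t-z)+A_t.
\end{equation}
Here $A$ is the smallest non-decreasing process with $A_0=0$ that keeps $X\ge0$. It equals the largest shortfall to date. Its unit cost is
\[
b_t:=\alpha\one_{\{t<\tau\}}+\beta\one_{\{t\ge\tau\}}.
\]
Let $U(c):=c^p/p$ with $p<1$ and $p\ne0$. The value function $v(x,z)$ is the supremum over strategies of
\begin{equation}\label{eq:J}
J:=\Ex\left[\int_0^\infty e^{-\rho t}\big(U(c_t)-(\ell Z_t+\ell_c)\one_{\{t<\tau\}}\big)dt-\int_0^\infty e^{-\rho t}b_t\,dA_t\right].
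\end{equation}
We set $J=-\infty$ if the expected shortfall cost is infinite. A strategy is \emph{$\zeta$-optimal} if $J\ge v(x,z)-\zeta$.

Write $I(y):=y^{1/(p-1)}$, $\tilde U(y):=U(I(y))-yI(y)$ and $\mu_X:=\mu_Z-\nu\lambda$. Our standing assumption is the following.
\begin{itemize}
\item[$(\boldsymbol A)$] The market satisfies $\mu_X>0$ and $\rho>\max\{\mu_Z,\xi p/(1-p)\}$. The remaining data satisfy
\[
0<\alpha<\beta,\qquad 0\le r\le\mu_X,\qquad 0<r_c\le I(\alpha),\qquad \ell\ge0,\qquad \ell_c>0.
\]
\end{itemize}
The bound on $r$ is Assumption $(\boldsymbol A_Z)$ of \citet{BHZ}. The bound on $\rho$ is implied by their Assumption $(\boldsymbol A_\rho)$, which has $2\mu_Z+\nu^2+\varepsilon^2$ in place of $\mu_Z$. The bound on $r_c$ is additional. It says that the fixed wage does not exceed consumption at marginal utility $\alpha$.

When $\varepsilon$ varies, all other parameters stay fixed. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\varepsilon$.

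\section{The Reflected Dual Problem}\label{sec:dual}

\subsection{The Continuation Premium}

Let $H_t:=e^{-\lambda B_t-\xi t}$ and $\eta_t:=e^{\rho t}H_t$. For $y\in(0,\alpha]$ and a stopping time $\tau$, define
\[
Y_t:=\eta_t\min\Big\{y,\inf_{s\le t}\frac{\alpha}{\eta_s}\Big\},\qquad
\hat Y_t:=\eta_t\min\Big\{y,\inf_{s\le t}\frac{b_s}{\eta_s}\Big\}.
\]
Then $dY=\rho Y\,dt-\lambda Y\,dB-dL$, where $L$ is continuous and increases only when $Y=\alpha$. The process $\hat Y$ agrees with $Y$ up to $\tau$ and is reflected at $\beta$ afterwards. We denote its reflection term by $\hat L$.

Let $\kappa$ be the positive root of
\begin{equation}\label{eq:kappa}
\xi\kappa^2+(\rho-\nu\lambda-\xi)\kappa+\mu_Z-\rho=0.
\end{equation}
The left side is negative at $0$ and equals $\mu_X$ at $1$, so $\kappa\in(0,1)$. The post-retirement dual value \citep[Lemma 3.3]{BHZ} is
\[
\tilde G(y,z):=\frac{(1-p)^2}{\rho(1-p)-\xi p}\big(\tilde U(y)+I(\beta)y\big)+z\Big(y-\frac{\beta^{1-\kappa}}{\kappa}y^\kappa\Big),\qquad 0<y\le\beta.
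\]
Put $x_G:=-\tilde G_y$ and $m(z):=x_G(\alpha,z)=m_0+m_1z$. The function $x_G$ decreases in $y$ and vanishes at $y=\beta$. Both $m_0$ and $m_1$ are positive because $\alpha<\beta$. None of these objects depends on $\varepsilon$.

With $g(y,z):=w(z)y-\ell z-\ell_c$, define
\begin{equation}\label{eq:P}
\Pi^\tau(y,z):=\Ex\int_0^\tau e^{-\rho t}\big(g(Y_t,Z_t)\,dt+m(Z_t)\,dL_t\big),\qquad P:=\sup_\tau\Pi^\tau,\qquad \tilde v:=\tilde G+P.
\end{equation}
By \eqref{ec:dual} below, $\tilde v$ is the dual value function of \citet{BHZ}. The premium $P\ge0$ has two sources: the wage net of leisure, and access to the lower shortfall cost. Let
\[
\tau^*=\tau^*(y,z):=\inf\{t\ge0;\ P(Y_t,Z_t)=0\},\qquad S=S_y:=\inf\{t\ge0;\ y\eta_t\ge\alpha\},
\]
and define
\begin{equation}\label{eq:h}
h^\tau(y,z):=\Ex\left[\int_0^{\tau\wedge S}H_tw(Z_t)\,dt+H_Sm(Z_S)\one_{\{S<\tau\}}\right],\qquad x^\tau:=x_G-h^\tau.
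\end{equation}

\begin{lemma}\label{lem:basic}
Let Assumption $(\boldsymbol A)$ hold.
\begin{itemize}
\item[\rm(i)] For each fixed $\tau$, the function $\Pi^\tau(\cdot,z)$ is absolutely continuous with derivative $h^\tau(\cdot,z)$. The function $x^\tau(\cdot,z)$ is non-increasing. Moreover, $\underline x(y)\le x^\tau(y,z)\le x_G(y,z)$, where $\underline x\ge0$ does not depend on $(\tau,z,\varepsilon)$ and $\underline x(0+)=\infty$.
\item[\rm(ii)] The premium $P$ is continuous and non-decreasing in $y$, and $\tau^*$ is optimal in \eqref{eq:P}. The function $\tilde v(\cdot,z)$ is convex, and $-x^{\tau^*}(y,z)$ is a subgradient at $y$.
\item[\rm(iii)] As $(\beta,\ell,\varepsilon)\to(\beta_0,\ell_0,0)$ with $\beta_0\ge\alpha$ and $\ell_0\ge0$, the premium converges locally uniformly to the premium of the limiting parameters.
\item[\rm(iv)] $P(\alpha,z)>0$ for all $z>0$.
\end{itemize}
Parts {\rm(i)} and {\rm(ii)} also hold when $\beta=\alpha$.
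\end{lemma}

\subsection{From Dual to Primal Strategies}

The next lemma is weak duality with a remainder. The remainder measures the loss from holding the wrong wealth at an intermediate time. Let $\Phi(c,y):=\tilde U(y)+cy-U(c)\ge0$.

\begin{lemma}\label{lem:weak}
Let Assumption $(\boldsymbol A)$ hold. For every strategy, every $y\in(0,\alpha]$ and every bounded stopping time $\vartheta\le\tau$,
\begin{equation}\label{eq:weak}
J\le\tilde v(y,z)+xy-\Ex\left[\int_0^\vartheta e^{-\rho t}\Phi(c_t,Y_t)\,dt+e^{-\rho\vartheta}\Gamma_\vartheta\right],
\end{equation}
where
\[
\Gamma_\vartheta:=\tilde v(Y_\vartheta,Z_\vartheta)+X_\vartheta Y_\vartheta-\inf_{0<a\le\alpha}\big\{\tilde G(a,Z_\vartheta)+P(a,Z_\vartheta)\one_{\{\vartheta<\tau\}}+aX_\vartheta\big\}\ge0.
\]
\end{lemma}

Conversely, $x^\tau$ is the wealth that finances retirement at $\tau$. This requires neither optimality of $\tau$ nor smoothness of $\tilde v$.

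\begin{lemma}\label{lem:rep}
Let Assumption $(\boldsymbol A)$ hold. Suppose that $Y_\tau<\alpha$ a.s.\ on $\{\tau<\infty\}$, and let $x=x^\tau(y,z)$. Then there is a strategy from $(x,z)$ with retirement time $\tau$ and
\[
J=\tilde G(y,z)+\Pi^\tau(y,z)+xy.
\]
\end{lemma}

\section{Existence and Size of the Optimal Strategy}\label{sec:main}

\subsection{The Upper Bound}

\begin{theorem}\label{th:upper}
Let Assumption $(\boldsymbol A)$ hold. Suppose that either
\begin{itemize}
\item[\rm(a)] $\varepsilon>0$; or
\item[\rm(b)] $\varepsilon=0$, $r=0$ and $\nu\le\kappa\lambda$.
\end{itemize}
Then $\tilde v(\cdot,z)$ is differentiable on $(0,\alpha)$. For all $x\ge0$ and $z>0$, we have $v(x,z)=\min_{0<y\le\alpha}(\tilde v(y,z)+xy)$, and there is an optimal strategy $(\tau^*,\theta^*,c^*)$. In case {\rm(a)}, for every $n\ge1$ this strategy satisfies
\begin{equation}\label{eq:upper}
|\theta_t^*|\le C_n/\varepsilon\qquad dt\otimes d\Px\text{-a.e.\ on }\{t<\tau^*,\ X_t\le n,\ 1/n\le Z_t\le n\},
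\end{equation}
where $C_n$ depends neither on $\varepsilon\in(0,1]$ nor on the initial state.
\end{theorem}

\subsection{The Lower Bound}\label{sec:lower}

Put $k:=\nu/\lambda$ and
\[
T(y,z):=\ln y+k^{-1}\ln z.
\]
The priced Brownian motion cancels from this combination:
\begin{equation}\label{eq:clock}
T(y\eta_t,Z_t)=T(y,z)+\Big(\delta_0-\frac{\varepsilon^2}{2k}\Big)t+\frac{\varepsilon}{k}B_t',\qquad \delta_0:=\rho+\xi-k\xi+\frac{\mu_X}{k}.
\end{equation}
We have $\delta_0>0$ because $\rho>\mu_Z>2k\xi$. Thus, when $\varepsilon=0$, the variable $T$ runs forward like a clock until the dual state is reflected. We say that the retirement boundary has a \emph{fold} if the following condition holds.
\begin{itemize}
\item[$(\boldsymbol F)$] There are points $(y_1,z_1)$ and $(y_2,z_2)$ in $(0,\alpha)\times(0,\infty)$ with $z_1<z_2$ and $T(y_2,z_2)<T(y_1,z_1)$, such that for $\varepsilon=0$ we have $P(y_2,z_2)>0$, while $P=0$ and $g<0$ near $(y_1,z_1)$.
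\end{itemize}
Under this condition, $T$ has a local maximum on the stopping set. An investor who has passed this point cannot expect to retire soon. The next lemma makes this quantitative. Balls are taken in the coordinates $(\ln y,\ln z)$.

\begin{lemma}\label{lem:peak}
Let $(\boldsymbol A)$ and $(\boldsymbol F)$ hold. There are constants $\varepsilon_0,R,h_0>0$ and, for $\varepsilon\le\varepsilon_0$, points $(y_\varepsilon,z_\varepsilon)$ with $P(y_\varepsilon,z_\varepsilon)=0$, such that the following holds. The closed balls $\mathcal B_\varepsilon$ of radius $R$ around these points lie in one compact subset of $(0,\alpha)\times(0,\infty)$, and
\begin{equation}\label{eq:ramp}
h^{\tau^*}(y,z)\ge h_0\qquad\text{if }(y,z)\in\mathcal B_\varepsilon\text{ and }T(y,z)>T(y_\varepsilon,z_\varepsilon)+\varepsilon^2.
\end{equation}
\end{lemma}

The wealth that finances immediate retirement at this point is $x_\varepsilon:=x_G(y_\varepsilon,z_\varepsilon)$. We consider an investor who has somewhat less. Put
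\[
\Delta:=h_0/8,\qquad \mathcal I_\varepsilon:=[x_\varepsilon-5\Delta,\ x_\varepsilon-3\Delta].
\]

\begin{theorem}[Lower Bound]\label{th:lower}
Let $(\boldsymbol A)$ and $(\boldsymbol F)$ hold. There are constants $\varepsilon_0,t_0,q_0,M>0$ with $M\varepsilon_0^2\le t_0$ such that, for every $\varepsilon\in[0,\varepsilon_0]$, we have $\mathcal I_\varepsilon\subset(0,\infty)$ and the following holds. If $x\in\mathcal I_\varepsilon$ and $\zeta\ge0$, then every $\zeta$-optimal strategy from $(x,z_\varepsilon)$ satisfies
\begin{equation}\label{eq:lower}
\Px\left(\int_0^{\tau\wedge t}|\theta_s|^2ds\ge q_0\right)\ge\frac12\qquad\text{for all }t\in(0,t_0]\text{ with }t\ge M(\varepsilon^2+\zeta).
\end{equation}
\end{theorem}

\begin{corollary}\label{co:main}
Let $(\boldsymbol A)$ and $(\boldsymbol F)$ hold, let $\varepsilon\le\varepsilon_0$, and let the initial state be $(x,z_\varepsilon)$ with $x\in\mathcal I_\varepsilon$.
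\begin{itemize}
\item[\rm(i)] If $0<\varepsilon^2+\zeta\le t_0/M$, then every $\zeta$-optimal strategy satisfies
\[
\operatorname*{ess\,sup}_{s\le\tau\wedge M(\varepsilon^2+\zeta)}|\theta_s|\ge\sqrt{\frac{q_0}{M(\varepsilon^2+\zeta)}}
\]
with probability at least $1/2$.
\item[\rm(ii)] If $d\ge2$ and $n$ is large, the bound $C_n/\varepsilon$ in \eqref{eq:upper} cannot be replaced by $o(1/\varepsilon)$.
\item[\rm(iii)] If $\varepsilon=0$, no optimal strategy exists. Moreover, $v(\cdot,z_0)$ is affine on $\mathcal I_0$, and smooth fit fails: $\tilde v_y(y_0+,z_0)\ge\tilde G_y(y_0,z_0)+h_0$.
\end{itemize}
\end{corollary}

The proof of \eqref{eq:lower} uses only that $\int_0^t(c_s+|\theta_s|^2)ds<\infty$ a.s. Existence is therefore not restored by dropping the moment condition on strategies.

\section{Examples}\label{sec:ex}

We now verify $(\boldsymbol F)$ in two families, one for each source of the continuation premium. The conditions on the market are explicit. The smallness conditions on $\ell$ and $\beta-\alpha$ come from continuity and are not quantified.

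\subsection{Example with Rising Shortfall Cost}

\begin{theorem}\label{th:gap}
Fix all parameters other than $\ell$ as in Assumption $(\boldsymbol A)$, and suppose that $\nu>\kappa\lambda$. Then $(\boldsymbol F)$ holds for all sufficiently small $\ell\ge0$.
\end{theorem}

The reason is a comparison of two exponents. Permanent access to the lower shortfall cost is worth at least a multiple of $zy^\kappa$, whereas market shocks preserve $zy^k$. If $k>\kappa$, a large market gain makes work attractive again, although it lowers marginal utility.

Theorem~\ref{th:upper}(b), Theorem~\ref{th:gap} and Corollary~\ref{co:main}(iii) together give the following.

\begin{corollary}[Sharp Threshold]\label{co:sharp}
Let $\varepsilon=0$ and $r=0$, and fix the market, $\rho$ and $p$ as in Assumption $(\boldsymbol A)$. An optimal strategy exists for all $x\ge0$, all $z>0$ and all $(\alpha,\beta,r_c,\ell,\ell_c)$ permitted by $(\boldsymbol A)$ if and only if $\nu\le\kappa\lambda$.
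\end{corollary}

For a concrete case, take one stock and
\[
\mu=0.04,\quad \sigma=\nu=0.2,\quad \mu_Z=0.05,\quad \rho=0.2,\quad p=-1.
\]
The benchmark is the stock plus one percent a year, and $k=1>\kappa$. Let $\alpha=1$, $\beta=1.5$, $r=0.005$, $r_c=0.5$ and $\ell_c=1$, and let $\ell>0$ be small. All assumptions of \citet{BHZ} other than ellipticity hold. At one benchmark level, no optimal strategy exists for an interval of initial wealth. Now add an independent asset with zero risk premium and give the benchmark an exposure $\varepsilon$ to it. For small $\varepsilon>0$ all their assumptions hold, and the optimal portfolio reaches the order $1/\varepsilon$.

\subsection{Example with Indexed Wage}

\begin{theorem}\label{th:wage}
Fix all parameters other than $\beta$ and $\ell$ as in Assumption $(\boldsymbol A)$. Suppose that
\begin{equation}\label{eq:wage}
r>0,\qquad \mu_Z>\kappa\xi,\qquad \ell_c>\frac{\rho\alpha r_c}{\mu_Z-\kappa\xi}.
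\end{equation}
Then $(\boldsymbol F)$ holds whenever $\beta-\alpha>0$ and $\ell\ge0$ are sufficiently small.
\end{theorem}

Since $\mu_Z>2k\xi$, the market condition $\mu_Z>\kappa\xi$ already holds when $\nu\ge\kappa\lambda/2$. For example, take one stock and
\[
\mu=0.06,\quad \sigma=\nu=0.2,\quad \mu_Z=0.07,\quad \rho=0.2,\quad p=-1,
\]
with $\alpha=1$, $r_c=0.1$ and $\ell_c=1$. Here $k=2/3$ and $\kappa\approx0.945$. For $r=0$, an optimal strategy exists from every initial state. For each $r\in(0,0.01]$, condition \eqref{eq:wage} holds, and existence fails at some states once $\beta-\alpha$ and $\ell$ are small.

\section{Conclusion}\label{sec:conc}

The duality theorem of \citet{BHZ}, with its optimal strategy, cannot be extended to all perfectly correlated benchmarks. Under Assumption $(\boldsymbol A)$, the worst-case growth of the optimal portfolio near perfect correlation has the exact order $(1-\varrho^2)^{-1/2}$. For a constant wage, existence at perfect correlation is guaranteed precisely when $\nu\le\kappa\lambda$.

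Some questions remain. For an indexed wage we have sufficient conditions for failure, but no exact threshold. We exhibit one benchmark level at which existence fails and do not describe all such levels. Finally, we prove that the lower bound is sharp in $\varepsilon$, but not that it is sharp in $\zeta$.

\begin{thebibliography}{99}\small
\bibitem[Blanchet et al.(2004)]{BDM} Blanchet A, Dolbeault J, Monneau R (2004) On the one-dimensional parabolic obstacle problem with variable coefficients. arXiv:math/0410330.
\bibitem[Bo, Huang and Yu(2026)]{BHY} Bo L, Huang Y, Yu X (2026) An extended Merton problem with relaxed benchmark tracking. \emph{Math. Finance} 36(2):422--448.
\bibitem[Bo, Huang and Zhang(2026)]{BHZ} Bo L, Huang Y, Zhang T (2026) Optimal consumption and retirement time under shortfall risk measure. arXiv:2606.18935.
\bibitem[Bo, Liao and Yu(2021)]{BLY} Bo L, Liao H, Yu X (2021) Optimal tracking portfolio with a ratcheting capital benchmark. \emph{SIAM J. Control Optim.} 59(3):2346--2380.
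\bibitem[Choi and Shim(2006)]{CS} Choi KJ, Shim G (2006) Disutility, optimal retirement, and portfolio selection. \emph{Math. Finance} 16(2):443--467.
\bibitem[Chu et al.(2025)]{CKM} Chu R, Kim I, Munoz S (2025) The supercooled Stefan problem: Fractal freezing and the fine structure of maximal solutions. arXiv:2512.10138.
\bibitem[De Angelis and Peskir(2020)]{DP} De Angelis T, Peskir G (2020) Global $C^1$ regularity of the value function in optimal stopping problems. \emph{Ann. Appl. Probab.} 30(3):1007--1031.
\bibitem[Dellacherie and Meyer(1982)]{DM} Dellacherie C, Meyer PA (1982) \emph{Probabilities and Potential B} (North-Holland).
\bibitem[Dybvig and Liu(2010)]{DL} Dybvig PH, Liu H (2010) Lifetime consumption and investment: Retirement and constrained borrowing. \emph{J. Econom. Theory} 145(3):885--907.
\bibitem[El Karoui and Jeanblanc-Picqu\'e(1998)]{EJ} El Karoui N, Jeanblanc-Picqu\'e M (1998) Optimization of consumption with labor income. \emph{Finance Stoch.} 2(4):409--440.
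\bibitem[Fabre et al.(2013)]{FRT} Fabre E, Royer G, Touzi N (2013) Liquidation of an indivisible asset with independent investment. arXiv:1312.2754.
\bibitem[Farhi and Panageas(2007)]{FP} Farhi E, Panageas S (2007) Saving and investing for early retirement: A theoretical analysis. \emph{J. Financial Econom.} 83(1):87--121.
\bibitem[Henderson and Hobson(2013)]{HH} Henderson V, Hobson D (2013) Risk aversion, indivisible timing options, and gambling. \emph{Oper. Res.} 61(1):126--137.
\bibitem[Jeon and Koo(2021)]{JK} Jeon J, Koo HK (2021) A unified approach to retirement and consumption-portfolio choice. arXiv:2111.00369.
\bibitem[Karatzas and Shreve(1998)]{KS} Karatzas I, Shreve SE (1998) \emph{Methods of Mathematical Finance} (Springer).
\bibitem[Karatzas and Wang(2000)]{KW} Karatzas I, Wang H (2000) Utility maximization with discretionary stopping. \emph{SIAM J. Control Optim.} 39(1):306--329.
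\bibitem[Krylov(1980)]{Kr} Krylov NV (1980) \emph{Controlled Diffusion Processes} (Springer).
\bibitem[Yang and Koo(2018)]{YK} Yang Z, Koo HK (2018) Optimal consumption and portfolio selection with early retirement option. \emph{Math. Oper. Res.} 43(4):1378--1404.
\end{thebibliography}

\newpage
\section*{Electronic Companion: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

\noindent{\bf Preliminary identities.}\quad
On bounded time intervals, the suprema of $H^{\pm1}$, $Z$ and $1/Y$ have all moments. We claim that
\begin{equation}\label{ec:decay}
e^{-\rho t}\,\Ex\big[1+Z_t+\hat Y_t^{p/(p-1)}\big]\quad\text{decays exponentially.}
\end{equation}
Only the last term with $p>0$ needs an argument. Put $j:=p/(1-p)$. We have $y/\hat Y_t\le y/Y_t\le\sup_{s\le t}\eta_s/\eta_t$, and the right side has the law of $\sup_{s\le t}\eta_s^{-1}$. Also $\Ex[\eta_s^{-j}]=e^{\Lambda s}$ with $\Lambda=\rho+(j+1)(\xi j-\rho)<\rho$. Splitting $[0,t]$ into unit intervals gives $\Ex[\sup_{s\le t}\eta_s^{-j}]\le C(1+t)e^{\Lambda^+t}$, which proves \eqref{ec:decay}.

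Apply It\^o's formula to $e^{-\rho t}Y_t$, $e^{-\rho t}Z_tY_t^\kappa$ and $e^{-\rho t}Z_tY_t$. By \eqref{eq:kappa} and \eqref{ec:decay},
\begin{equation}\label{ec:id}
\begin{gathered}
\Ex\int_0^\infty e^{-\rho t}dL_t=y,\qquad
\Ex\int_0^\infty e^{-\rho t}Z_t\,dL_t=\frac{\alpha z}{\kappa}\Big(\frac y\alpha\Big)^\kappa,\\
\mu_X\Ex\int_0^\infty e^{-\rho t}Z_tY_t\,dt=\frac{\alpha z}{\kappa}\Big(\frac y\alpha\Big)^\kappa-zy.
\end{gathered}
\end{equation}
A direct computation also shows that
\begin{equation}\label{ec:Gmart}
e^{-\rho t}\tilde G(\hat Y_t,Z_t)+\int_0^te^{-\rho s}\big(\tilde U(\hat Y_s)-\mu_XZ_s\hat Y_s\big)ds-\int_0^{t\wedge\tau}e^{-\rho s}m(Z_s)\,dL_s
\end{equation}
is a martingale. Hence
\begin{equation}\label{ec:dual}
\tilde G(y,z)+\Pi^\tau(y,z)=\Ex\int_0^\infty e^{-\rho t}\big(\tilde U(\hat Y_t)-\mu_XZ_t\hat Y_t+g(Y_t,Z_t)\one_{\{t<\tau\}}\big)dt.
\end{equation}
For $\tau=0$, the same identity holds for all $y\le\beta$.

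\medskip
\noindent{\bf Proof of Lemma~\ref{lem:basic}.}\quad
(i) We have $Y_t/\eta_t=\int_0^y\one_{\{t<S_a\}}da$ and $e^{-\rho t}dL_t=-H_t\,d(Y_t/\eta_t)$. Fubini's theorem gives
\[
\Pi^\tau(y,z)=\int_0^yh^\tau(a,z)\,da-\Ex\int_0^\tau e^{-\rho t}(\ell Z_t+\ell_c)\,dt.
\]
Let $S^\beta$ be the hitting time of $\beta$ by $y\eta$. Differentiating \eqref{ec:dual} with $\tau=0$, which \eqref{ec:decay} justifies, gives
\begin{equation}\label{ec:xG}
x_G(y,z)=\Ex\int_0^{S^\beta}H_t\big(I(y\eta_t)+\mu_XZ_t\big)dt,\qquad 0<y\le\beta.
\end{equation}
Let $D:=\inf\{t\ge0;\ y\eta_t\ge b_t\}$. It equals $S$ on $\{S<\tau\}$ and $S^\beta$ otherwise. By \eqref{ec:xG} and the strong Markov property at $S$,
\begin{equation}\label{ec:xtau}
x^\tau(y,z)=\Ex\int_0^DH_t\big(I(y\eta_t)+\mu_XZ_t-w(Z_t)\one_{\{t<\tau\}}\big)dt.
\end{equation}
The integrand is non-negative because $r\le\mu_X$ and $r_c\le I(\alpha)$. Both the integrand and $D$ are non-increasing in $y$, so $x^\tau$ is too. Since $D\ge S$, we may take $\underline x(y):=\Ex\int_0^SH_t(I(y\eta_t)-I(\alpha))dt$. This tends to infinity as $y\downarrow0$ by monotone convergence. The upper bound follows from $h^\tau\ge0$.

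(ii) By (i) and \eqref{ec:id}, the functions $\Pi^\tau$ are locally Lipschitz uniformly in $\tau$. They are non-decreasing in $y$, and $\tilde G+\Pi^\tau$ is convex in $y$ with subgradient $-x^\tau$. Continuity, monotonicity and convexity pass to the supremum.

We use the following standard result \citep[Appendix D]{KS}. If an adapted process is continuous on $[0,\infty]$ and its absolute supremum is integrable, then its Snell envelope is a supermartingale, and a martingale up to the first contact time. That time is the smallest optimal stopping time. By \eqref{ec:id}, this applies to the cumulative reward in \eqref{eq:P}. By the Markov property, the Snell envelope is
\begin{equation}\label{ec:snell}
e^{-\rho t}P(Y_t,Z_t)+\int_0^te^{-\rho s}\big(g(Y_s,Z_s)\,ds+m(Z_s)\,dL_s\big).
\end{equation}
Thus $\tau^*$ is optimal. The convex function $\tilde G+\Pi^{\tau^*}$ touches $\tilde v$ from below at $y$, which gives the subgradient. Adding \eqref{ec:Gmart} with $\tau=\infty$ to \eqref{ec:snell}, we also see that
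\begin{equation}\label{ec:super}
e^{-\rho t}\tilde v(Y_t,Z_t)+\int_0^te^{-\rho s}\big(\tilde U(Y_s)-\mu_XZ_sY_s+g(Y_s,Z_s)\big)ds\quad\text{is a supermartingale.}
\end{equation}

(iii) The reward is affine in $(m_0,m_1,\ell)$, with coefficients controlled by \eqref{ec:id}. The benchmark equals its version for $\varepsilon=0$ times $e^{\varepsilon B_t'-\varepsilon^2t/2}$. This factor is independent of $B$. Its $L^1$ distance from $1$ is at most $2$ and tends to $0$ with $\varepsilon$. Moreover, $Y\le\alpha$, and $dL$ is dominated by its version for $y=\alpha$. By dominated convergence, $\Pi^\tau$ converges uniformly in $\tau$, in $y$ and in bounded $z$.

(iv) For $y=\alpha$ we have $L_t=\alpha\sup_{s\le t}\ln\eta_s$. Hence $\Pi^t(\alpha,z)\ge\sqrt t/C-Ct>0$ for small deterministic $t$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:weak}.}\quad
We may assume that $J>-\infty$. By It\^o's formula,
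\begin{equation}\label{ec:budget}
e^{-\rho t}X_t\hat Y_t+\int_0^te^{-\rho s}\Big[\big(c_s+\mu_XZ_s-w(Z_s)\one_{\{s<\tau\}}\big)\hat Y_s\,ds+X_s\,d\hat L_s-\hat Y_s\,dA_s\Big]
\end{equation}
is a local martingale. It is bounded below by the integrable variable $-\beta\int_0^\infty e^{-\rho s}(w(Z_s)ds+dA_s)$, so it is a supermartingale. Using $\hat Y\le b$, $\Phi\ge0$ and \eqref{ec:dual}, we obtain $J\le\tilde G(y,z)+\Pi^\tau(y,z)+xy$.

Apply this argument conditionally on $\mathcal F_\vartheta$, restarting the dual process at each rational $a\le\alpha$. On $\{\vartheta=\tau\}$ the remaining working time is zero. The conditional expectation of the payoff after $\vartheta$ is therefore at most
\[
e^{-\rho\vartheta}\big(\tilde v(Y_\vartheta,Z_\vartheta)+X_\vartheta Y_\vartheta-\Gamma_\vartheta\big).
\]
Before $\vartheta$, write $U(c)=\tilde U(Y)+cY-\Phi(c,Y)$. Optional sampling of \eqref{ec:budget} and \eqref{ec:super} at $\vartheta$ now gives \eqref{eq:weak}.\hfill$\Box$

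\medskip
\noindent{\bf Proof of Lemma~\ref{lem:rep}.}\quad
Put $c_t:=I(\hat Y_t)$ and $f_t:=c_t+\mu_XZ_t-w(Z_t)\one_{\{t<\tau\}}\ge0$. The random set $\mathcal Z:=\{t;\ \hat Y_t=b_t\}$ is closed because $Y_\tau<\alpha$. It is optional, hence predictable in the Brownian filtration. Define
\[
D_t:=\inf\{s>t;\ s\in\mathcal Z\},\qquad K_t:=\int_0^{D_t}H_sf_s\,ds.
\]
The process $K$ is non-decreasing, right-continuous and locally constant off $\mathcal Z$. Each $K_t$ is integrable by \eqref{ec:xG}. For a finite stopping time $\vartheta$, we have $D_\vartheta=\vartheta$ a.s.\ on $\{\vartheta\in\mathcal Z\}$. Indeed, $b$ is constant just after $\vartheta$, and $\eta$ immediately exceeds $\eta_\vartheta$. Hence $K$ a.s.\ has no jump at $\vartheta$.

Let $N$ be the optional projection of $K$, and let $\hat A$ be the dual predictable projection of $K-K_0$. Then $\hat A$ is continuous, $d\hat A$ is carried by $\mathcal Z$, and $N-\hat A$ is a martingale. Write $N-\hat A=N_0+\int\psi^\top dW$, and set
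\[
X_t:=H_t^{-1}\Big(N_t-\int_0^tH_sf_s\,ds\Big),\qquad A_t:=\int_0^tH_s^{-1}d\hat A_s.
\]
For bounded stopping times, $H_\vartheta X_\vartheta=\Ex[\int_\vartheta^{D_\vartheta}H_sf_s\,ds\,|\,\mathcal F_\vartheta]$. By \eqref{ec:xG} and the optional section theorem, $0\le X\le x_G(\hat Y,Z)$, and $X=0$ on $\mathcal Z$. By \eqref{ec:xtau}, $X_0=x$. It\^o's formula gives
\[
dX=-f\,dt+\phi^\top(dW+\lambda e_1\,dt)+dA,\qquad \phi:=\psi/H+\lambda Xe_1.
\]
This is \eqref{eq:X} for the portfolio defined by $\sigma^\top\theta=\phi+Z(\nu e_1+\varepsilon e_2)$. Since $A$ increases only when $X=0$, Skorokhod's lemma shows that it is the minimal process in \eqref{eq:X}.

We check the moment condition. The variable $\sup_{s\le t}N_s$ has all moments, and $\Ex[\hat A_t-\hat A_\vartheta|\mathcal F_\vartheta]\le\Ex[N_t|\mathcal F_\vartheta]$ for all stopping times $\vartheta\le t$. By the Garsia--Neveu lemma \citep[Chapter VI]{DM}, such a bound implies $\|\hat A_t\|_{L^q}\le q\|N_t\|_{L^q}$ for $q\ge1$. By the Burkholder--Davis--Gundy inequality, $\int_0^t|\psi_s|^2ds$ has all moments. H\"older's inequality then gives $\Ex\int_0^t|\theta_s|^2ds<\infty$, and \eqref{ec:budget} is a true martingale.

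Finally, $X\,d\hat L=0$ and $\hat Y\,dA=b\,dA$. Also $\Ex[e^{-\rho t}X_t\hat Y_t]\to0$ by \eqref{ec:decay}. Therefore
\[
\Ex\int_0^\infty e^{-\rho t}b_t\,dA_t=\Ex\int_0^\infty e^{-\rho t}f_t\hat Y_t\,dt-xy.
\]
Insert this and $U(c)=\tilde U(\hat Y)+c\hat Y$ into \eqref{eq:J}, and use \eqref{ec:dual}.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:upper}.}\quad
\emph{Step 1: second derivatives.} Use the coordinates $u=(\ln y,\ln z)$ on a bounded open rectangle contained in $\{y<\alpha\}$. One side may lie on $\{y=\alpha\}$. Constants may depend on the rectangle. Write $F(u):=\tilde v(y,z)$.

Each function $\tilde G+\Pi^\tau$ is convex in $y$ and affine in $z$. It is bounded and Lipschitz on the rectangle, uniformly in $\tau$ and $\varepsilon$. Its mixed derivative is also uniformly bounded, because $x^\tau$ is affine in $z$ and $0\le x^\tau\le x_G$. It therefore becomes convex in $u$ after adding $C|u|^2/2$. The same is true of the supremum. Thus
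\[
Q:=D^2F+C\,\mathrm{Id}
\]
is a positive semidefinite matrix-valued measure.

Away from $y=\alpha$, the process $(\ln Y,\ln Z)$ has constant drift and martingale part $n_1B+\varepsilon n_2B'$, where $n_1:=(-\lambda,\nu)$ and $n_2:=(0,1)$. Since the coefficients are constant, the local supermartingale property \eqref{ec:super} is preserved under mollification in $u$. The function $F$, its gradient and the running reward are bounded. Hence, as measures,
\begin{equation}\label{ec:trace}
Q(n_1,n_1)+\varepsilon^2Q(n_2,n_2)\le C\,du.
\end{equation}
Suppose that $\varepsilon>0$. By positive semidefiniteness, $Q$ has a density, and
\[
Q(n_1,n_1)\le C,\qquad |Q(n_1,n_2)|\le C/\varepsilon,\qquad Q(n_2,n_2)\le C/\varepsilon^2.
\]
So $F\in C^{1,1}$. Since $(1,0)=(\nu n_2-n_1)/\lambda$, the function $\Psi(u):=-\tilde v_y(y,z)$ satisfies
\begin{equation}\label{ec:Psi}
|\partial_{n_1}\Psi|+\varepsilon|\partial_{n_2}\Psi|\le C/\varepsilon.
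\end{equation}

\emph{Step 2: differentiability in case} (b). First let $P(y,z)=0$, so that $y<\alpha$, and let $\tau$ be optimal in \eqref{eq:P}. We show that $\tau=0$. Consider the curve $(y(s),z(s)):=(ye^s,ze^{-ks})$, which is parallel to $n_1$. By \eqref{ec:trace} and continuity,
\[
P(y(s),z(s))+P(y(-s),z(-s))-2P(y,z)\le Cs^2.
\]
Hence $\Pi^\tau(y(s),z(s))\le Cs^2$ for small $s$, while $\Pi^\tau(y,z)=0$.

On the other hand, use $r=0$, \eqref{ec:id} and the strong Markov property at $S$. At any initial state,
\[
z\,\partial_z\Pi^\tau\le m_1\Ex\int_0^\tau e^{-\rho t}Z_t\,dL_t
\le\frac{\alpha m_1}{\kappa}\Ex\big[e^{-\rho S}Z_S\one_{\{S<\tau\}}\big]
=\frac{ym_1}{\kappa}\Ex\big[H_SZ_S\one_{\{S<\tau\}}\big].
\]
Since $k\le\kappa$, formula \eqref{eq:h} gives, for a.e.\ $s$,
\[
\frac{d}{ds}\Pi^\tau(y(s),z(s))\ge y(s)\,r_c\,\Ex\int_0^{\tau\wedge S_{y(s)}}H_t\,dt.
\]
Unless $\tau=0$ a.s., the right side is bounded away from zero for small $s$. This would contradict the quadratic bound.

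By the strong Markov property at $\tau^*$, it follows that $\tau^*$ is the only optimal stopping time from any initial state. Fix $z$ and $y<\alpha$. The times $\tau^*(a,z)$ are pathwise non-decreasing in $a$. Their one-sided limits at $y$ are optimal at $y$, by dominated convergence and the uniform Lipschitz bound on $\Pi^\tau$. Hence $\tau^*(a,z)\to\tau^*(y,z)$ a.s.\ as $a\to y$.

The hitting times $S$ and $S^\beta$ are also a.s.\ continuous at $y$. By Lemma~\ref{lem:basic}(iv), $S\ne\tau^*$ unless both are infinite. So the time $D$ in \eqref{ec:xtau} converges a.s. Dominated convergence, with the bound supplied by \eqref{ec:xG} at $y/2$, shows that $a\mapsto x^{\tau^*(a,z)}(a,z)$ is continuous at $y$. A convex function with a continuous selection of subgradients is differentiable.

\emph{Step 3: existence.} In both cases, $-\tilde v_y=x^{\tau^*}$ is continuous on $(0,\alpha)$ and tends to infinity as $y\downarrow0$. As $y\uparrow\alpha$, we have $S_y\downarrow0$, while $\tau^*(y,z)$ is non-decreasing and eventually positive. Fatou's lemma in \eqref{eq:h} gives $x^{\tau^*}\to0$. Also $x^{\tau^*}(\alpha,z)=0$. So every $x\ge0$ equals $x^{\tau^*}(y,z)$ for some $y\le\alpha$. By Lemma~\ref{lem:basic}(iv), Lemma~\ref{lem:rep} applies to $\tau^*$ and gives a strategy with $J=\tilde v(y,z)+xy$. Lemma~\ref{lem:weak} shows that it is optimal and that the duality formula holds.

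\emph{Step 4: the portfolio bound.} Let $\varepsilon>0$. For the strategy just constructed, Lemma~\ref{lem:weak} forces $\Gamma_{t\wedge\tau^*}=0$. Since $Y_t<\alpha$ a.s.\ for each $t>0$, the first-order condition and continuity give
\begin{equation}\label{ec:feedback}
X_t=-\tilde v_y(Y_t,Z_t)\in\big[\underline x(Y_t),\,x_G(Y_t,Z_t)\big],\qquad t<\tau^*.
\end{equation}
On the set in \eqref{eq:upper}, $Y_t$ is therefore bounded below by a constant depending on $n$ but not on $\varepsilon$. Apply \eqref{ec:Psi} on a slightly larger rectangle. The increments of $(\ln Y,\ln Z)$ are those of $n_1B+\varepsilon n_2B'$ plus those of a continuous process of finite variation. Summing squared increments of $X$ along partitions gives $d\langle X\rangle_t\le C\varepsilon^{-2}dt$ on this set. Since $d\langle X\rangle_t=|\sigma^\top\theta_t^*-Z_t(\nu e_1+\varepsilon e_2)|^2dt$, the bound \eqref{eq:upper} follows.\hfill$\Box$

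\medskip
\noindent{\bf A local stopping criterion.}\quad
The remaining proofs use the exit time
\[
\chi=\chi_R:=\inf\big\{t\ge0;\ (\ln\eta_t)^2+(\ln(Z_t/z))^2=R^2\big\}.
\]
It\^o's formula for the discounted squared distance gives, for every stopping time $\tau$,
\begin{equation}\label{ec:exit}
\Ex\big[e^{-\rho\chi}\one_{\{\chi\le\tau\}}\big]\le C_R\,\Ex\int_0^{\tau\wedge\chi}e^{-\rho t}dt.
\end{equation}
The constant $C_R$ does not depend on $(y,z,\beta,\ell,\varepsilon)$. In particular, $\Px(\chi\le t)\le C_Re^{\rho t}t$. If $ye^R<\alpha$ or $\beta=\alpha$, the term $m\,dL$ vanishes up to $\chi$, and \eqref{ec:snell} gives
\begin{equation}\label{ec:local}
P(y,z)=\Ex\left[\int_0^{\tau^*\wedge\chi}e^{-\rho t}g(Y_t,Z_t)\,dt+e^{-\rho\chi}P(Y_\chi,Z_\chi)\one_{\{\chi\le\tau^*\}}\right].
\end{equation}
In either case, \eqref{ec:exit} and \eqref{ec:local} yield the following criterion for $g_0>0$:
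\begin{equation}\label{ec:crit}
\text{if }g\le-g_0\text{ and }P\le g_0/C_R\text{ at all states reachable up to }\chi_R,\text{ then }P(y,z)=0.
\end{equation}

Together with Lemma~\ref{lem:basic}(iii), this gives a stability property. Suppose that, for the parameters $(\beta_0,\ell_0,0)$, we have $P=0$ and $g<0$ near a point with $y<\alpha$. Then the same holds on a fixed smaller neighborhood for all nearby $(\beta,\ell,\varepsilon)$. In particular, $(\boldsymbol F)$ persists under small changes of $(\beta,\ell)$, including changes from $\beta=\alpha$.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:peak}.}\quad
By stability, $P(y_1,z_1)=0$ for all small $\varepsilon$. The set
\[
\{(y,z);\ P(y,z)=0,\ z\le z_2,\ T(y,z)\ge T(y_1,z_1)\}
\]
is therefore non-empty. It is closed and lies in a fixed compact subset of $(0,\alpha]\times(0,\infty)$. Let $(y_\varepsilon,z_\varepsilon)$ maximize $T$ on it, and let $T_\varepsilon$ be the maximum.

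By Lemma~\ref{lem:basic}(iii) and (iv), the set stays a fixed distance from $\{y=\alpha\}$ for small $\varepsilon$. It also stays a fixed distance from $\{z=z_2\}$. Indeed, for $z$ near $z_2$, the inequality $T(y,z)\ge T(y_1,z_1)$ forces $y>y_2$, and then $P(y,z)\ge P(y_2,z)>0$. Choose $R$ so that the closed balls of radius $2R$ around $(y_\varepsilon,z_\varepsilon)$ lie in one compact subset of $\{y<\alpha,\ z<z_2\}$. In such a ball, $P>0$ wherever $T>T_\varepsilon$.

Put $\delta:=\delta_0/2$, and take $\varepsilon_0$ so small that the drift in \eqref{eq:clock} is at least $\delta$. Start from a state as in \eqref{eq:ramp}. By the formula for the minimum of a Brownian motion with drift, the event
\[
E:=\Big\{\delta t+\frac\varepsilon kB_t'\ge-\varepsilon^2\text{ for all }t\ge0\Big\}
\]
has probability at least $2p_0:=1-e^{-2k^2\delta}$. For $\varepsilon=0$ it has probability one. Choose $t_1>0$, independent of $\varepsilon$, with $\Px(\chi_R\le t_1)\le p_0$. On $E\cap\{\chi_R>t_1\}$, the state remains in the ball of radius $2R$, with $T>T_\varepsilon$, up to time $t_1$. On this event $\tau^*\wedge S\ge t_1$. Formula \eqref{eq:h} gives \eqref{eq:ramp} with $h_0:=p_0r_ct_1e^{-R-\rho t_1}$.\hfill$\Box$

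\medskip
\noindent{\bf Proof of Theorem~\ref{th:lower}.}\quad
Keep $\delta$ and $T_\varepsilon$ from the previous proof. Decrease $R$, with $h_0$ unchanged, so that
\begin{equation}\label{ec:osc}
|x_G-x_\varepsilon|\le\Delta\quad\text{on }\mathcal B_\varepsilon.
\end{equation}
Assume that $\varepsilon_0^2<R$. Put
\[
V:=\tilde G(y_\varepsilon,z_\varepsilon)+xy_\varepsilon=\tilde v(y_\varepsilon,z_\varepsilon)+xy_\varepsilon.
\]

\emph{Step 1: the value is close to $V$.} We show that
\begin{equation}\label{ec:V}
V-C\varepsilon^2\le v(x,z_\varepsilon)\le V.
\end{equation}
The upper bound follows from Lemma~\ref{lem:weak}. For the lower bound, take $y\in(y_\varepsilon e^{\varepsilon^2},y_\varepsilon e^R)$ and $\tau^*=\tau^*(y,z_\varepsilon)$. By \eqref{eq:ramp},
\[
0\le x^{\tau^*}(y,z_\varepsilon)\le x_\varepsilon-8\Delta<x.
\]
This also shows that $\mathcal I_\varepsilon\subset(0,\infty)$. On the other hand, $x^{\tau^*\wedge t}(y,z_\varepsilon)\to x_G(y,z_\varepsilon)\ge x_\varepsilon-\Delta>x$ as $t\downarrow0$.

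Fix a small $t>0$. Let $\tau_a$ equal $\tau^*\wedge t$ on $\{B_t\le a\}$ and $\tau^*$ otherwise. This is a stopping time, and $Y_{\tau_a}<\alpha$ a.s.\ on $\{\tau_a<\infty\}$. The map $a\mapsto x^{\tau_a}(y,z_\varepsilon)$ is continuous, with limits $x^{\tau^*}$ and $x^{\tau^*\wedge t}$ at $-\infty$ and $+\infty$. So it takes the value $x$ at some $a$. By the Markov property,
\[
\Pi^{\tau_a}=\Pi^{\tau^*\wedge t}+\Ex\big[e^{-\rho t}P(Y_t,Z_t)\one_{\{\tau^*>t,\ B_t>a\}}\big]\ge-Ct.
\]
Lemma~\ref{lem:rep} gives $v(x,z_\varepsilon)\ge\tilde G(y,z_\varepsilon)+xy-Ct$. Let $t\downarrow0$ and then $y\downarrow y_\varepsilon e^{\varepsilon^2}$ to obtain \eqref{ec:V}.

\emph{Step 2: small positions leave wealth nearly unchanged.} In the rest of the proof, $C$ does not depend on the strategy, on $x$ or $\zeta$, or on the constants $M\ge1$ and $q_0,t_0\le1$ that we choose at the end. We require $M>4/\delta$ and $t_0\le2R/\delta$.

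Take a $\zeta$-optimal strategy and $t$ as in \eqref{eq:lower}. Start $Y$ at $y_\varepsilon$, and let
\[
\vartheta_0:=\inf\Big\{s;\ \int_0^s|\theta_u|^2du\ge q_0\Big\},\qquad \vartheta:=\tau\wedge t\wedge\chi_{R/2}\wedge\vartheta_0.
\]
By Lemma~\ref{lem:weak} and \eqref{ec:V},
\begin{equation}\label{ec:loss}
\Ex\left[\int_0^\vartheta\Phi(c_s,Y_s)\,ds+\Gamma_\vartheta\right]\le C(\varepsilon^2+\zeta)\le\frac{Ct}{M}.
\end{equation}
Since $U(c)\le\tilde U(Y/2)+cY/2$, we have $\Phi(c_s,Y_s)\ge c_s/C-C$ for $s\le\vartheta$. Hence $\Ex\int_0^\vartheta c_s\,ds\le Ct$. In \eqref{eq:X}, $A_\vartheta\le\sup_{s\le\vartheta}|X_s-A_s-x|$. The Cauchy--Schwarz and Doob inequalities then give
\[
\Ex|X_\vartheta-x|\le C(\sqrt{q_0}+\sqrt t).
\]
Define the event
\[
\mathcal G:=\Big\{\vartheta_0\ge\tau\wedge t,\quad \chi_{R/2}>t,\quad |X_\vartheta-x|\le\Delta,\quad \frac\varepsilon kB_t'\ge-\frac{\delta t}2\Big\}.
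\]
The second condition fails with probability at most $Ct$. The last fails with probability at most $C\varepsilon^2/t\le C/M$. Therefore
\begin{equation}\label{ec:prob}
\Px(\vartheta_0\ge\tau\wedge t)\le\Px(\mathcal G)+C\big(\sqrt{q_0}+\sqrt{t_0}+1/M\big).
\end{equation}

\emph{Step 3: unchanged wealth is costly.} On $\mathcal G$ we have $\vartheta=\tau\wedge t$. By \eqref{ec:osc} and the definition of $\mathcal I_\varepsilon$,
\[
\Delta\le x_G-X_\vartheta\le7\Delta\quad\text{on }\mathcal B_\varepsilon.
\]
If $\tau\le t$, the investor has retired with too little wealth. Take $a:=Y_\vartheta e^{R/2}$ in the definition of $\Gamma_\vartheta$. Since $\tilde v\ge\tilde G$,
\[
\Gamma_\vartheta\ge\int_{Y_\vartheta}^a\big(x_G(u,Z_\vartheta)-X_\vartheta\big)du\ge\Delta(a-Y_\vartheta)\ge1/C.
\]
If $\tau>t$, she is still working with too much wealth. By \eqref{eq:clock}, $T(Y_t,Z_t)\ge T_\varepsilon+\delta t/2$. Take $a:=Y_te^{-\delta t/4}$. For $u\in[a,Y_t]$, the point $(u,Z_t)$ lies in $\mathcal B_\varepsilon$ and satisfies $T\ge T_\varepsilon+\delta t/4>T_\varepsilon+\varepsilon^2$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:ramp}, $P_y(u,Z_t)\ge8\Delta$ for a.e.\ such $u$. Hence
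\[
\Gamma_\vartheta\ge\int_a^{Y_t}\big(P_y(u,Z_t)-x_G(u,Z_t)+X_t\big)du\ge\Delta(Y_t-a)\ge t/C.
\]

In both cases $\Gamma_\vartheta\ge t/C$ on $\mathcal G$. By \eqref{ec:loss}, $\Px(\mathcal G)\le C/M$. Choose $M$ large and $q_0,t_0$ small, so that the right side of \eqref{ec:prob} is at most $1/2$. This proves \eqref{eq:lower}. Finally, decrease $\varepsilon_0$ so that $M\varepsilon_0^2\le t_0$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary~\ref{co:main}.}\quad
(i) Take $t=M(\varepsilon^2+\zeta)$ in \eqref{eq:lower}.

(ii) Consider the optimal strategy of Theorem~\ref{th:upper} from $(x,z_\varepsilon)$. Its initial dual state $y$ satisfies $\underline x(y)\le x\le C$, so $y$ is bounded below uniformly in $\varepsilon$. By \eqref{ec:feedback}, there is an $n$ independent of $\varepsilon$ such that, with probability at least $3/4$, we have $X_t\le n$ and $1/n\le Z_t\le n$ for all $t<\tau^*\wedge t_0$. By (i) with $\zeta=0$, the essential supremum of $|\theta^*|$ over the set in \eqref{eq:upper} is at least $\sqrt{q_0/M}/\varepsilon$.

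(iii) An optimal strategy would satisfy \eqref{eq:lower} for every $t\in(0,t_0]$. This is impossible because $\int_0^t|\theta_s|^2ds\to0$ a.s.\ as $t\downarrow0$. By \eqref{ec:V}, $v(x,z_0)=\tilde G(y_0,z_0)+xy_0$ on $\mathcal I_0$. The last claim follows from \eqref{eq:ramp} and Lemma~\ref{lem:basic}(ii).\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:gap}.}\quad
By stability, it suffices to treat $\ell=0$. Let $\varepsilon=0$. By \eqref{ec:id} and dominated convergence,
\[
P(y,z)\le\Ex\int_0^\infty e^{-\rho t}\big(w(Z_t)Y_t\,dt+m(Z_t)\,dL_t\big)\to0\qquad\text{as }y\downarrow0,
\]
uniformly for bounded $z$. Also $g(y,z)\to-\ell_c$ uniformly for bounded $z$. Criterion \eqref{ec:crit} with $R=1$ gives a $y_1<\alpha$ such that $P=0$ and $g<0$ near $(y_1,z_1)$, where $z_1:=1$.

For small $y_2$, put $z_2:=(y_1/(2y_2))^k>1$. Then $T(y_2,z_2)=\ln(y_1/2)<T(y_1,z_1)$. Choosing $\tau=\infty$ and using \eqref{ec:id}, we get
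\[
P(y_2,z_2)\ge\frac{\alpha m_1}{\kappa}\,z_2\Big(\frac{y_2}{\alpha}\Big)^\kappa-\frac{\ell_c}{\rho}.
\]
The first term is a positive multiple of $y_2^{\kappa-k}$. Since $k>\kappa$, the right side is positive for small $y_2$.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:wage}.}\quad
By stability, it suffices to verify $(\boldsymbol F)$ for $\beta=\alpha$ and $\ell=0$. Let $\varepsilon=0$. Then $m=0$, and both $g$ and $P$ are non-decreasing in each variable.

\emph{Step 1: the investor works before the wage covers leisure.} By \eqref{eq:wage}, $\ell_c>\alpha r_c$. Let $z_g:=(\ell_c-\alpha r_c)/(\alpha r)$, so that $g(\alpha,z_g)=0$. Equation \eqref{eq:kappa} is equivalent to $\kappa\mu_X=(1-\kappa)(\rho-\mu_Z+\kappa\xi)$. Choosing $\tau=\infty$, dropping the fixed wage and using \eqref{ec:id}, we obtain
\[
P(\alpha,z_g)\ge\frac{\ell_c-\alpha r_c}{\rho-\mu_Z+\kappa\xi}-\frac{\ell_c}\rho>0,
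\]
where the last inequality is \eqref{eq:wage}. On the other hand, $g(y,z)\le\alpha r(z-z_g)$ and $P(y,z)\le\alpha rz/(\rho-\mu_Z)$. So \eqref{ec:crit} gives $P(\alpha,z)=0$ for small $z$. Thus
\[
z_*:=\max\{z;\ P(\alpha,z)=0\}\in(0,z_g).
\]
We have $P=0$ on $\{z\le z_*\}$ and $g(\alpha,z_*)=-2g_0$ for some $g_0>0$. Put $T_*:=T(\alpha,z_*)$.

\emph{Step 2: $P$ is positive somewhere on $\{T=T_*\}$.} Suppose not. By monotonicity in $z$, $P=0$ on $\{T\le T_*\}$. Define
\[
\omega(R):=\sup_{y\le\alpha,\ z\le z_*e^{2R}}r\,\Ex\int_0^{\tau^*}e^{-\rho t}Z_tY_t\,dt.
\]
The time $\tau^*$ is at most the entrance time of $Z$ into $(0,z_*]$. Since $\nu>0$, dominated convergence gives $\omega(R)\to0$ as $R\downarrow0$. Fix $R$ such that $k\delta_0\,\omega(R)\le g_0/2$ and $g\le-g_0$ on $\{z\le z_*e^{2R}\}$.

Let $z\le z_*e^{2R}$ and $T(y,z)>T_*$. Put $z':=ze^{-k(T(y,z)-T_*)}$, so that $T(y,z')=T_*$ and $P(y,z')=0$. Use the time $\tau^*(y,z)$ at both states. Then
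\[
P(y,z)\le\Pi^{\tau^*}(y,z)-\Pi^{\tau^*}(y,z')\le(1-z'/z)\,\omega(R).
\]
Consequently,
\[
P\le k\,\omega(R)\,(T-T_*)^+\qquad\text{on }\{z\le z_*e^{2R}\}.
\]

Now start from $(\alpha,z)$ with $z=z_*e^{ks}$ and $0<ks<R$. Up to $\chi=\chi_R$ we have $Z_t\le z_*e^{2R}$. Since $Y_t\le\alpha\eta_t$, \eqref{eq:clock} gives $T(Y_t,Z_t)\le T_*+s+\delta_0t$. By \eqref{ec:local}, \eqref{ec:exit} and $\chi e^{-\rho\chi}\le\int_0^\chi e^{-\rho t}dt$,
\[
P(\alpha,z)\le\big(-g_0+k\,\omega(R)(C_Rs+\delta_0)\big)\,\Ex\int_0^{\tau^*\wedge\chi}e^{-\rho t}dt.
\]
The right side is non-positive for small $s>0$. This contradicts $z>z_*$.

\emph{Step 3: the fold.} By Step 2, there is a point $(y,z_2)$ with $T(y,z_2)=T_*$ and $P(y,z_2)>0$. Necessarily $z_2>z_*$. By continuity, there is a $y_2<y$ with $P(y_2,z_2)>0$, and $T(y_2,z_2)<T_*$. Choose $y_1<\alpha$ and $z_1<z_*$ so close to $(\alpha,z_*)$ that $T(y_1,z_1)>T(y_2,z_2)$. Near $(y_1,z_1)$ we have $P=0$ and $g<0$. This is $(\boldsymbol F)$.\hfill$\Box$

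\end{document}
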